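# Online Configuration of Markov Decision Processes against a Best-Responding Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online configuration of an episodic Markov decision process whose agent observes each configuration and then plays optimally for a private reward. The configurator chooses transition functions from a continuous set, sees only trajectories and her own losses along them, and competes with the Stackelberg value. Maran et al. (2024) left this problem open. Worst-case rewards force linear regret, so we let the reward be drawn from any bounded density. For general decision spaces, we show that the minimax regret is $\widetilde\Theta(T^{1-2/n})$, where $n$ is the number of states minus the horizon. The exponent depends neither on the number of actions nor on the dimension of the decision space. For products of polytopes with fixed support, the regret falls to $O(\log T)$ with deterministic losses and to $\widetilde O(\sqrt T)$ with stochastic or adversarial losses. The reason is a structural theorem: a bounded number of configurations suffices to verify a candidate reward on the whole continuum. In particular, on one and the same MDP, a perturbation budget for each state-action pair gives logarithmic regret, while a shared budget forces regret $\Omega(T^{1-2/H})$.

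## Introduction

In a configurable Markov Decision Process (MDP), a *configurator* selects the transition function of the environment in which an *agent* acts. Maran et al. (2024) showed that she can learn the best element of a continuous set of transition functions, with regret independent of the size of the set. Their agent keeps the same policy whatever she does.

Many agents react. When a platform changes its matching probabilities, its users revise their plans, according to preferences that the platform does not know. The interaction is then a Stackelberg game, and three difficulties appear. An action observed under one configuration no longer reveals the action taken under another. The configurator's objective becomes discontinuous. Finally, the agent's choices depend on rewards in parts of the MDP that it may never visit.

We ask whether a continuous decision space is still harmless in this game. The answer depends on its geometry, and it separates decision spaces that have the same regret guarantees against a fixed agent.

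### Related Work

**Configurable MDPs** The model is due to Metelli, Mutti, and Restelli (2018). Ramponi et al. (2021) obtain bounded regret against a best-responding agent when there are finitely many configurations. Applying a finite-set method to a grid gives an exponent governed by the dimension of the decision space, which can be of order $|X|^2|A|$. Maran et al. (2024) treat continuous sets and a fixed agent. They list adversarial losses and best-responding agents among their open problems.

**Learning to Commit** Letchford, Conitzer, and Munagala (2009), Peng et al. (2019) and Bacchiocchi et al. (2024) learn optimal commitments in normal-form games. They use the fact that best-response regions are polytopes. Here these regions are curved and nonconvex, even when the decision space is a box. For cooperative linear games in dimension $d$, Zhao et al. (2023) prove a lower bound $T^{(d-4)/(d-2)}$ and an upper bound $T^{(d+1)/(d+2)}$. Our lower bound uses their idea of hiding the good response in a small cap. Chen, Wang, and Yang (2023) and Zhang (2026) study quantal followers in Markov games, with bounds that diverge as the follower becomes rational.

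**Learning Rewards from Behavior** Amin, Jiang, and Singh (2017) use cutting planes to bound the number of wrong predictions of an agent's behavior across environments. We borrow their volume argument. A mistake bound does not bound our regret, because a wrong prediction at an untried configuration goes unnoticed. To detect such errors we follow Hegedüs (1995), who combines halving with small verifying sets. Our main task is to show that these sets exist. The reward model comes from smoothed analysis, and Lemma 1 is in the spirit of the gap estimates of Beier and Vöcking (2006).

### Original Contribution

Let $n=|X|-H$. We prove the following bounds on the Stackelberg regret.

| Decision space | Deterministic losses | Stochastic or adversarial losses |
|---|---|---|
| Product of polytopes with fixed support | $O(\log T)$ | $\widetilde O(\sqrt T)$ |
| Worst compact set | $\widetilde\Theta(T^{1-2/n})$ | $\widetilde\Theta(T^{1-2/n})$ |

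The second row holds when every inner layer has at least four states. For sets with fixed support it only requires $n\ge4$. The first row rests on the finite verification theorem (Theorem 3). Both the product structure and the polyhedral structure are needed for it (Theorem 8). The results concern the dependence on $T$, and the algorithms are not computationally efficient.

## Problem Formulation

### Online MDPs

The finite state space $X$ is divided into layers $X_0=\{x_0\},X_1,\dots,X_H=\{x_H\}$. We call $X_1,\dots,X_{H-1}$ the *inner* layers. The action set $A$ is finite, with $|A|\geq2$. A *pair* is an element $(x,a)$ with $x\ne x_H$, and $D$ is the number of pairs. A transition function $P$ assigns to each pair with $x\in X_h$ a *row* $P(\cdot|x,a)\in\Delta(X_{h+1})$. We set
$$n:=|X|-H=1+\sum_{h=1}^{H-1}(|X_h|-1).$$

Let $\Pi$ be the set of deterministic policies. For a reward vector $\xi\in\mathbb R^D$, we write $Q^\pi_{P,\xi}$ and $V^\pi_{P,\xi}$ for the value functions of $\pi$. Its *advantage* is
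$$\alpha^\pi_{P,\xi}(x,a):=Q^\pi_{P,\xi}(x,a)-V^\pi_{P,\xi}(x).$$
All three are linear in $\xi$. A pair is *greedy* for $(P,\xi)$ if the optimal value functions satisfy $Q^*_{P,\xi}(x,a)=V^*_{P,\xi}(x)$.

### Occupancy Measures

Let $d^{P,\pi}(x,a)$ and $d^{P,\pi}(x)$ be the probabilities that an episode visits $(x,a)$ and $x$. We say that $\pi$ *reaches* a pair or a state if this probability is positive. The set of best responses is
$$\mathrm{BR}(P,\xi):=\arg\max_{\pi\in\Pi}\ \xi^\top d^{P,\pi}.$$
The performance difference identity reads
$$\xi^\top(d^{P,\pi'}-d^{P,\pi})=\sum_{x,a}d^{P,\pi'}(x,a)\,\alpha^\pi_{P,\xi}(x,a).\tag{1}$$
It implies that a policy is a best response exactly when every pair it reaches is greedy.

### Continuous Configurable-MDPs with a Best-Responding Agent

The configurator knows $X$, $A$, $T$ and a compact set $\mathcal I$ of transition functions. The agent's reward $r\in[0,1]^D$ is drawn once, from an unknown distribution with density at most $\phi$. Episode $t\in[T]$ proceeds as follows.

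1. The configurator chooses $P_t\in\mathcal I$.
2. The agent chooses $\pi_t\in\mathrm{BR}(P_t,r)$, breaking ties arbitrarily.
3. The configurator observes one trajectory of $(P_t,\pi_t)$ and the entries of the loss $\ell_t\in[0,1]^D$ along it.

She never observes rewards. Losses are *deterministic* (constant in $t$), *stochastic* (i.i.d. across episodes) or *adversarial* (an arbitrary sequence fixed in advance). They do not depend on the draw of $r$. We write $\bar\ell_t=\mathbb E[\ell_t]$ and $\bar\ell=\frac1T\sum_t\bar\ell_t$.

### Performance Metric

**Definition 1** (Stackelberg Regret). *Let $\mathrm{OPT}(r):=\min\{\bar\ell^\top d^{P,\pi}:P\in\mathcal I,\ \pi\in\mathrm{BR}(P,r)\}$. The regret is*
$$R_T:=\mathbb E\Big[\sum_{t=1}^T\bar\ell_t^\top d^{P_t,\pi_t}-T\cdot\mathrm{OPT}(r)\Big].$$

The benchmark knows $r$ and has ties broken in its favor. The expectation includes the draw of $r$. Remark 1 shows that no sublinear bound holds uniformly over $r$. Hidden constants may depend on $X$, $A$, $\mathcal I$ and $\phi$, but not on $T$ or on the losses.

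## Generality of the Setting and Interpretation

### Interpreting the Decision Spaces as Model Attacks

We say that $\mathcal I$ has *fixed support* if all its elements have the same zero entries. The pairs reached by a policy then do not depend on $P$. By compactness, every positive occupancy is at least some $\mu>0$. We call $\mathcal I$ a *rectangular polytope* if it is a product of polytopes, one for each row.

Maran et al. (2024) consider three ways to perturb a nominal transition function $\overline P$.

- *Entrywise budgets:* $|P(x'|x,a)-\overline P(x'|x,a)|\le\epsilon(x,a,x')$.
- *Row budgets:* $\|P(\cdot|x,a)-\overline P(\cdot|x,a)\|_1\le\epsilon(x,a)$.
- *A shared budget:* $\sum_{x,a}\|P(\cdot|x,a)-\overline P(\cdot|x,a)\|_1\le\epsilon$.

All three sets are polytopes, and the first two are rectangular. They have fixed support if perturbations are confined to the support of $\overline P$ and budgets are smaller than its least positive entry.

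### Reducing Configuration to Prediction

Both algorithms rely on two lemmas. We say that $(P,\pi)$ has *margin* $\gamma$ for $\xi$ if $\alpha^\pi_{P,\xi}(x,b)\le-\gamma$ whenever $b\neq\pi(x)$. The first lemma shows that requiring a margin costs little.

**Lemma 1.** *For $\gamma\in(0,1)$ there is a set $\mathcal N_\gamma\subseteq\mathcal I$, independent of rewards and losses, with $\log|\mathcal N_\gamma|=O(\log(2/\gamma))$ and the following property. Let $\mathrm{OPT}_\gamma(r)$ be the least value of $\bar\ell^\top d^{P,\pi}$ over $(P,\pi)\in\mathcal N_\gamma\times\Pi$ with margin $\gamma$ for $r$, or $H$ if there is none. Then $\mathbb E[\mathrm{OPT}_\gamma(r)-\mathrm{OPT}(r)]=O(\gamma)$.*

The second lemma takes care of the losses. The routine $\mathrm{Exploit}(\mathcal C)$ receives a finite set $\mathcal C\subseteq\mathcal I\times\Pi$ of configurations with predicted responses. In each episode it selects $(P_t,\hat\pi_t)\in\mathcal C$ and plays $P_t$. It returns after the first *deviation*, meaning an observed action different from the predicted one. The selection rule is optimistic, as in Maran et al. (2024), or uses exponential weights if losses are adversarial. It is specified in the Appendix.

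**Lemma 2.** *Suppose that Exploit is called at most $K$ times, on sets of size at most $M$. For each call, fix a comparator in its set, determined by $r$ and the preceding history. The expected total loss during the calls exceeds that of the comparators by at most $HK+\beta$, where*

- *$\beta=D$ for deterministic losses;*
- *$\beta=O(\sqrt{T\log T})$ for stochastic losses;*
- *$\beta=2\sqrt{HDKT\log M}$ for adversarial losses.*

It remains to ensure that $\mathcal C$ contains a good comparator and that deviations are few.

## Rectangular Settings

In this section $\mathcal I$ is a rectangular polytope with fixed support.

### Finite Verification

Let $N:=D+2^D\cdot(\text{number of faces of }\mathcal I)$.

**Theorem 3.** *For every $\hat r\in\mathbb R^D$ there is a set $\mathcal T\subseteq\mathcal I$ of at most $N$ configurations with the following property. For every $r\in\mathbb R^D$, if $\mathrm{BR}(P,\hat r)\subseteq\mathrm{BR}(P,r)$ for all $P\in\mathcal T$, then the same inclusion holds for all $P\in\mathcal I$.*

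*Proof Sketch.* At most $D$ configurations ensure that every tie among best responses for $\hat r$ is also a tie for $r$. Suppose that the inclusion fails somewhere, and consider an extremal violation. Moving a row along an edge of its polytope has the same effect on values as changing the reward of that row. In these reward coordinates, ties are linear constraints. We show that any remaining degree of freedom contradicts extremality. The violation therefore occurs at a configuration determined by its face and its best responses for $\hat r$. There are boundedly many such configurations. □

The algorithm needs an approximate version. Define
$$\mathrm{gap}(P;\hat r,r):=\max_{\pi\in\mathrm{BR}(P,\hat r),\ \pi'\in\Pi}r^\top(d^{P,\pi'}-d^{P,\pi}).$$

**Corollary 4.** *There is a nonzero polynomial $p$ on $\mathbb R^D$ such that every $\hat r\in[-1,2]^D$ has a set $\mathcal T(\hat r)\subseteq\mathcal I$ of size at most $N$ satisfying*
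$$|p(\hat r)|\,\mathrm{gap}(P;\hat r,r)\le\max_{P'\in\mathcal T(\hat r)}\mathrm{gap}(P';\hat r,r)\qquad\forall P\in\mathcal I,\ r\in\mathbb R^D.$$

### Algorithm

Algorithm 1 maintains a convex body $\mathcal K$ of candidate rewards. Its *width* along $u$ is $\max_{\xi,\xi'\in\mathcal K}u^\top(\xi-\xi')$. We set $m=\max\{1,\deg p\}$, $\gamma=1/T$ and $\delta=T^{-m-2}$.

The routine $\mathrm{Check}(P)$ plays $P$ until the pairs observed during the call include all pairs reached by some policy $\pi'$. It then looks for $\pi\in\mathrm{BR}(P,\hat r)$ such that $\mathcal K$ has width at least $8D\delta$ along $u=d^{P,\pi}-d^{P,\pi'}$. If one exists, it makes the *cut* $\mathcal K\leftarrow\mathcal K\cap\{\xi:u^\top\xi\le\delta\}$.

**Algorithm 1: Cut and Verify**

1. Set $\mathcal K\leftarrow[-1,2]^D$.
2. Take a point $c$ and a centered ellipsoid $\mathcal E$ with $c+\mathcal E\subseteq\mathcal K\subseteq c+D\mathcal E$. Let $\hat r$ maximize $|p|$ on $c+\mathcal E/2$.
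3. Run $\mathrm{Check}(P)$ for each $P\in\mathcal T(\hat r)$. After any cut, go to Line 2.
4. Let $\mathcal C$ contain all $(P,\pi)\in\mathcal N_\gamma\times\Pi$ with $\pi\in\mathrm{BR}(P,\hat r)$ that have margin $\gamma$ for some $\xi\in\mathcal K$. If $\mathcal C$ is empty, play arbitrarily until the end.
5. Run $\mathrm{Exploit}(\mathcal C)$. After a deviation at $P$, run $\mathrm{Check}(P)$ and go to Line 2.

### Theoretical Guarantees

**Theorem 5.** *On a rectangular polytope with fixed support, Algorithm 1 has regret $O(\log T)$ for deterministic losses, $O(\sqrt{T\log T})$ for stochastic losses, and $O(\sqrt T\log T)$ for adversarial losses.*

*Proof Sketch.* Each cut removes a constant fraction of $\mathcal K$, so there are $O(\log T)$ cuts. Every deviation causes a cut. If Line 3 makes no cut, Corollary 4 places the best configuration with margin $\gamma$ in $\mathcal C$. □

No algorithm can have a constant that is polynomial in the number of states.

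**Proposition 6.** *For every large even $W$ there is an instance with entrywise budgets, fixed support, $W+2$ states, deterministic losses and uniform $r$, on which every algorithm has $R_T\ge c\min\{T,e^{W/200}\}$. Here $c>0$ is universal.*

## General Settings

Now $\mathcal I$ is any compact set. Exact finite verification is no longer available, and some states may be too rare to observe.

### Algorithm

We set $\gamma=T^{-2/n}$, $L=1+H^2|X|$ and $\kappa=\gamma/(3^HL)$. A reward $\xi$ is *generic* if $\alpha^\pi_{P,\xi}(x,b)\neq0$ for all $P\in\mathcal N_\gamma$, $\pi\in\Pi$ and $b\ne\pi(x)$. A generic reward has a unique greedy action at every state under every $P\in\mathcal N_\gamma$. It therefore defines a *response map* $\mathcal N_\gamma\to\Pi$.

Fix any map $f:\mathcal N_\gamma\to\Pi$. A state $x\in X_h$ is *visible* for $P$ if $d^{P,f(P)}(x)\ge\kappa^h$. For $\sigma\in\Pi$, let
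$$\mathcal G(\sigma,x):=\{P\in\mathcal N_\gamma:\ x\text{ is visible for }P,\ \ \sigma=f(P)\text{ on all states visible for }P\}.$$
For each action $b$, let $\mathcal T(\sigma,x,b)$ be a smallest subset of $\mathcal G(\sigma,x)$ such that
$$\max_{P\in\mathcal G(\sigma,x)}\alpha^\sigma_{P,\xi}(x,b)\le\max_{P\in\mathcal T(\sigma,x,b)}\alpha^\sigma_{P,\xi}(x,b)+\kappa\qquad\forall\xi\in[0,1]^D.\tag{2}$$

**Algorithm 2: Halve and Verify**

1. Let $\mathcal F$ be the set of response maps of generic rewards.
2. Let $f(P)(x)$ be the action that the largest number of maps in $\mathcal F$ prescribe at $(P,x)$.
3. For all $\sigma,x,b$ and all $P\in\mathcal T(\sigma,x,b)$, play $P$ until $x$ is visited. After any deviation from $f$, go to Line 5.
4. Run $\mathrm{Exploit}(\{(P,f(P)):P\in\mathcal N_\gamma\})$.
5. Delete from $\mathcal F$ the maps that contradict an observed action. Go to Line 2.

### Upper and Lower Regret Bounds

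**Theorem 7.** *Let $n\geq3$. Suppose that every inner layer has at least four states, or that $\mathcal I$ has fixed support. Algorithm 2 has regret $O(T^{1-2/n}\log T)$ for deterministic losses. If $n\ge4$, the same bound holds for stochastic and adversarial losses.*

*Proof Sketch.* For fixed $\sigma$, the advantage depends on $P$ through a vector of dimension at most $n-1$. Approximating a convex hull gives test sets of size $O(\gamma^{-(n-2)/2})$. Deeper states take longer to visit, but their test sets have lower dimension, which pays for the wait. There are $O(\log T)$ halvings, and the margin costs $O(\gamma T)$. □

**Theorem 8.** *Let $r$ be uniform on $[0,1]^D$. In each case below there is a known deterministic loss for which every algorithm has $R_T=\Omega(T^{1-2/n})$. The set $\mathcal I$ has fixed support and does not depend on $T$.*

*(i) The inner layers have any sizes of at least two, $n\ge3$, and $\mathcal I$ is a suitable convex set. For $H=2$, it is a product of convex sets, one for each row.*

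*(ii) The inner layers have two states each, so that $n=H\geq3$, and $\mathcal I$ is a shared-budget polytope around a suitable $\overline P$.*

*Proof Sketch.* With probability of order $\gamma$, a good response can be induced, but only barely. Finding it takes about $\gamma^{-(n-2)/2}$ attempts. With constant probability it cannot be induced, and each attempt then has a constant cost. □

In case (ii), Theorem 7 shows that the optimal regret is $\widetilde\Theta(T^{1-2/H})$. If each row receives its own budget instead, Theorem 5 gives $O(\log T)$.

## Conclusions

We determined the minimax regret exponent for configuring an MDP against a best-responding agent with a smoothed reward. We also showed that rectangular polytopes with fixed support avoid this rate. On them, the fixed-agent rates in $T$ survive up to logarithmic factors, and they extend to adversarial losses.

**Future Works** Theorem 5 does not cover polytopes in which transitions can vanish. Theorem 7 does not cover narrow layers combined with varying support. The optimal dependence on $|X|$ and $|A|$ remains open, as does the case of an agent that is itself learning.

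## Appendix: Omitted Proofs

We use the following published results.

- **(E1)** For every convex body $\mathcal K\subset\mathbb R^D$ there are a point $c$ and a centered ellipsoid $\mathcal E$ with $c+\mathcal E\subseteq\mathcal K\subseteq c+D\mathcal E$ (John 1948).
- **(E2)** Given finitely many vectors $u_i$, there is $C$ such that every $r$ is within distance $C\max_i(u_i^\top r)_+$ of the cone $\{\xi:u_i^\top\xi\le0\ \forall i\}$ (Hoffman 1952).
- **(E3)** Sets defined by first-order formulas in polynomial inequalities are semialgebraic. The graph of a semialgebraic function lies in the zero set of a nonzero polynomial (Bochnak, Coste, and Roy 1998, Chapter 2).
- **(E4)** If $p\not\equiv0$ has degree at most $m\geq 1$, then $\{r\in[0,1]^D:|p(r)|\le\rho\}$ has volume $O_p(\rho^{1/m})$ (Carbery and Wright 2001).
- **(E5)** For $k\geq1$, every compact convex subset of the unit ball of $\mathbb R^k$ is within Hausdorff distance $\epsilon$ of a polytope with $O_k(\epsilon^{-(k-1)/2})$ vertices (Bronshtein and Ivanov 1975).
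- **(E6)** A smooth map with invertible derivative at a point sends all sufficiently small Euclidean balls centered there to convex sets (Polyak 2001).

### Reducing Configuration to Prediction

**Proof of Lemma 1.** Advantages and occupancies are polynomials in $P$. They are Lipschitz in $P$, uniformly over rewards in $[0,1]^D$. Let $\mathcal N_\gamma$ be a minimal net of $\mathcal I$ of radius $c\gamma$. Take $c$ so small that moving to the nearest net point changes every advantage and every expected loss by at most $\gamma$. The size bound follows.

Define
$$v_\pi(\xi):=\min\{\bar\ell^\top d^{P,\pi}:P\in\mathcal I,\ \alpha^\pi_{P,\xi}\le0\},$$
with value $H$ if the set is empty. This function takes values in $[0,H]$. It is lower semicontinuous by compactness, hence measurable. Any best response can be made greedy at unreached states without changing its occupancy. Therefore $\mathrm{OPT}(r)=\min_\pi v_\pi(r)$.

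Let $k_\pi\in\{0,1\}^D$ indicate the pairs $(x,b)$ with $b\neq\pi(x)$. Adding $tk_\pi$ to the reward adds $t$ to $\alpha^\pi$ at each of these pairs. So $v_\pi$ is nondecreasing along $k_\pi$, and
$$\mathrm{OPT}_\gamma(r)\le\gamma+\min_\pi v_\pi(r+2\gamma k_\pi).$$
Consequently,
$$\mathrm{OPT}_\gamma(r)-\mathrm{OPT}(r)\le\gamma+\sum_\pi\big[v_\pi(r+2\gamma k_\pi)-v_\pi(r)\big].$$
Each bracket is nonnegative, so its expectation is at most $\phi$ times its integral over the unit cube. That integral is the integral of $v_\pi$ over a shifted cube minus its integral over the cube. The shifted cube has volume at most $2\gamma D$ outside the cube, so the difference is at most $2\gamma DH$. □

**Proof of Lemma 2.** Write $d_t=d^{P_t,\pi_t}$ and $\hat d_t=d^{P_t,\hat\pi_t}$, and let $d^\circ$ be the occupancy of the current comparator. Sums run over episodes spent in Exploit.

Couple the real trajectory with a virtual trajectory of $(P_t,\hat\pi_t)$ by using the same transition draws. The two coincide unless there is a deviation. Hence $v^\top(d_t-\hat d_t)$ is at most $H$ times the conditional probability of a deviation, for every $v\in[0,1]^D$. There are at most $K$ episodes with a deviation. Terms of this form therefore sum to at most $HK$ in expectation.

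*Deterministic and stochastic losses.* Exploit minimizes $\hat\ell_t^\top d^{P,\pi}$ over $\mathcal C$. The estimate $\hat\ell_t$ is zero at unvisited pairs. At visited pairs it is the observed loss in the deterministic case. In the stochastic case, after $k$ visits, it is the positive part of the empirical mean minus $b_k=\sqrt{\log(2DT^2)/(2k)}$. Whenever $\hat\ell_t\le\bar\ell$, the selection rule gives
$$\bar\ell^\top(d_t-d^\circ)\le(\bar\ell-\hat\ell_t)^\top d_t+\hat\ell_t^\top(d_t-\hat d_t).$$
The last term was bounded above. The other is the expected sum of $\bar\ell-\hat\ell_t$ along the real trajectory.

With deterministic losses, each pair contributes at most once, so the total is at most $D$. With stochastic losses, Hoeffding's inequality shows that all empirical means are within $b_k$ of their expectations, except with probability $1/T$. The total is then at most $D(1+2\sum_{k\le T}b_k)+O(H)=O(\sqrt{T\log T})$.

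*Adversarial losses.* Each call starts exponential weights afresh on $\mathcal C$, with rate $\eta$. Let $q_t$ be its distribution and $\bar d_t=\sum_{i\in\mathcal C}q_t(i)d^i$. Define
$$\tilde\ell_t(x,a)=\frac{\ell_t(x,a)\,\mathbf 1[\text{the virtual trajectory visits }(x,a)]}{\bar d_t(x,a)},$$
with $0/0=0$, and charge $\tilde\ell_t^\top d^i$ to element $i$. This charge is an unbiased estimate of $\ell_t^\top d^i$. It is observable unless there is a deviation, in which case the call ends.

The usual bound for nonnegative losses (Cesa-Bianchi and Lugosi 2006) gives, pathwise within a call,
$$\sum_t\tilde\ell_t^\top(\bar d_t-d^\circ)\le\frac{\log M}\eta+\eta\sum_t\sum_iq_t(i)(\tilde\ell_t^\top d^i)^2 .$$
By Cauchy–Schwarz, the inner sum is at most $H\sum_{x,a}\bar d_t(x,a)\tilde\ell_t(x,a)^2$. Its conditional expectation is at most $HD$. Whether an episode belongs to a given call is decided before it starts, so we may take expectations and sum over calls. The result is $K\log M/\eta+\eta HDT$, and optimizing $\eta$ completes the proof. □

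### Rectangular Settings

**Proof of Theorem 3.** Write $B(P)=\mathrm{BR}(P,\hat r)$.

**(Part 1)** *The test set.* Call $P$ a *corner* if no other configuration has both the same minimal face of $\mathcal I$ and the same set $B(P)$. The set $B(P)$ is determined by the pairs that its policies reach. So there are at most $N-D$ corners.

Let $\mathcal T$ contain all corners. Add at most $D$ configurations, chosen so that the vectors
$$d^{P,\pi}-d^{P,\pi'},\qquad\pi,\pi'\in B(P),$$
span the same space for $P\in\mathcal T$ as for $P\in\mathcal I$. Suppose that $r$ satisfies the inclusion on $\mathcal T$. Then $r$ is orthogonal to this space, so
$$\text{for every }P\in\mathcal I,\text{ all policies in }B(P)\text{ have the same value for }r.\tag{3}$$
Call $P$ *bad* if $B(P)\not\subseteq\mathrm{BR}(P,r)$. We assume that a bad configuration exists and find a bad corner, which is a contradiction.

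**(Part 2)** *An extremal bad configuration.* Choose a bad $P_0$ for which $B:=B(P_0)$ is maximal under inclusion. Let $E$ be the set of pairs reached by policies in $B$, and let $Y$ be the set of their states. All pairs in $E$ are greedy for $(P_0,\hat r)$. Thus a policy belongs to $B$ exactly when it reaches only pairs in $E$. Every nonterminal successor of a pair in $E$ lies in $Y$.

Some pair in $E$ is not greedy for $(P_0,r)$. Take such a pair $(x,a)$ in the deepest possible layer, and let $b$ be greedy at $x$ for $(P_0,r)$. Define a policy $\sigma$ as follows:

- $\sigma(x)=a$;
- $(y,\sigma(y))\in E$ for all $y\in Y$;
- $\sigma$ is greedy for $(P_0,r)$ outside $Y$.

Then $\sigma$ is greedy for $(P_0,r)$ in all layers after that of $x$. Hence the function
$$g(P):=\alpha^\sigma_{P,r}(x,b)$$
satisfies $g(P_0)>0$.

For $y\in Y$, take a policy in $B$ that reaches $y$, and make it follow $\sigma$ from the layer of $y$ onward. The resulting policy $\pi$ is in $B$. Changing its action at $y$ to $a'$ changes its value under $(P,\xi)$ by $d^{P,\pi}(y)\,\alpha^\sigma_{P,\xi}(y,a')$. By fixed support, $d^{P,\pi}(y)>0$ for all $P\in\mathcal I$. Together with (1), this gives two facts.

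- **(a)** The policies in $B$ have equal values under $(P,\xi)$ if and only if $\alpha^\sigma_{P,\xi}$ vanishes on $E$.
- **(b)** If $B(P)\supseteq B$ and $g(P)>0$, then $P$ is bad.

The set $S=\{P\in\mathcal I:B(P)\supseteq B\}$ is compact. From now on, let $P$ be a lexicographic maximizer over $S$ of
$$\big(g(P),\ \|Q^\sigma_{P,\hat r}\|_2^2,\ \|P\|_2^2\big).$$
By (b), $P$ is bad. Maximality of $B$ then gives $B(P)=B$. Policies outside $B$ remain strictly suboptimal for $\hat r$ near $P$, so (a) yields a third fact.

- **(c)** If $P'\in\mathcal I$ is close enough to $P$ and $\alpha^\sigma_{P',\hat r}$ vanishes on $E$, then $P'\in S$.

**(Part 3)** *Every row lies at a vertex or on an edge.* Let $\hat V=V^\sigma_{P,\hat r}$. Suppose that some $e\neq0$ is parallel to the minimal face of a row and satisfies $e^\top\hat V=0$. Adding $te$ to that row leaves $Q^\sigma_{P,\hat r}$ unchanged. By rectangularity and (c), the new configuration lies in $S$ for small $|t|$.

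A trajectory uses each row at most once, so $g$ is affine in $t$. It is maximal at $t=0$, and hence constant. But $\|P\|_2^2$ is strictly convex in $t$, which contradicts the choice of $P$.

Every minimal face therefore has dimension at most one. Let $J$ be the set of pairs whose rows lie inside edges, and let $e_j$ be the direction of edge $j$. We have shown that
$$e_j^\top\hat V\neq0\qquad\forall j\in J.\tag{4}$$

**(Part 4)** *Moving rows is equivalent to changing rewards.* For $s\in\mathbb R^J$, let $P[s]$ be obtained by adding $s_je_j$ to each row $j$. Identify $\mathbb R^J$ with the reward vectors supported on $J$. For every reward $\rho$,
$$Q^\sigma_{P[s],\rho}=Q^\sigma_{P,\rho+\zeta},\qquad\text{where }\zeta_j=s_j\,e_j^\top V^\sigma_{P[s],\rho}.\tag{5}$$
Indeed, the left side satisfies the Bellman equations of the right side.

Conversely, for $\xi\in\mathbb R^J$ and small $|t|$, (4) allows us to define
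$$s_j(t)=\frac{t\,\xi_j}{e_j^\top V^\sigma_{P,\hat r+t\xi}},\qquad P^t=P[s(t)].$$
The function $Q^\sigma_{P,\hat r+t\xi}$ satisfies the Bellman equations of $(P^t,\hat r)$, so
$$Q^\sigma_{P^t,\hat r}=Q^\sigma_{P,\hat r}+t\,Q^\sigma_{P,\xi}.\tag{6}$$

**(Part 5)** *No degree of freedom remains.* Consider the linear space
$$\Xi:=\{\xi\in\mathbb R^J:\alpha^\sigma_{P,\xi}\text{ vanishes on }E\}.$$
We claim that $\Xi=\{0\}$.

Let $\xi\in\Xi$. By (6), (a) and (c), $P^t\in S$ for small $|t|$. By (3) and (a), both $\alpha^\sigma_{P^t,r}$ and $\alpha^\sigma_{P,r}$ vanish on $E$. Apply (5) with $\rho=r$ and $s=s(t)$. The resulting vector $\zeta(t)$ satisfies
$$\zeta(t)\in\Xi,\qquad g(P^t)=g(P)+\alpha^\sigma_{P,\zeta(t)}(x,b).\tag{7}$$
Its derivative at zero is $\Gamma\xi$, where $\Gamma$ is the diagonal matrix with entries
$$\Gamma_{jj}=\frac{e_j^\top V^\sigma_{P,r}}{e_j^\top\hat V}.$$
Differentiate (7) at $t=0$, where $g(P^t)$ is maximal. This gives
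$$\Gamma\xi\in\Xi\quad\text{and}\quad\alpha^\sigma_{P,\Gamma\xi}(x,b)=0\qquad\forall\xi\in\Xi.\tag{8}$$

Suppose that $\Xi\ne\{0\}$. There are two cases.

- *$\Gamma$ is injective on $\Xi$.* Then it maps $\Xi$ onto itself. By (8), $\alpha^\sigma_{P,\zeta}(x,b)=0$ for all $\zeta\in\Xi$. By (7), $g(P^t)$ is constant for every choice of $\xi\in\Xi$.
- *$\Gamma\xi=0$ for some nonzero $\xi\in\Xi$.* Every row moved by this $\xi$ satisfies $e_j^\top V^\sigma_{P,r}=0$. Hence $Q^\sigma_{P^t,r}=Q^\sigma_{P,r}$, and $g(P^t)$ is again constant.

In both cases, some nonzero $\xi$ gives a curve $P^t$ of maximizers of $g$ in $S$. A reward can be recovered from its $Q$-function, so $Q^\sigma_{P,\xi}\neq0$. By (6), $\|Q^\sigma_{P^t,\hat r}\|_2^2$ is strictly convex in $t$. This contradicts the choice of $P$ and proves the claim.

**(Part 6)** *$P$ is a corner.* Any configuration with the same minimal face has the form $P[s]$. Suppose that $B(P[s])=B$. By (a), the vector $\zeta$ given by (5) with $\rho=\hat r$ lies in $\Xi$, so it is zero. Then $V^\sigma_{P[s],\hat r}=\hat V$ and $0=\zeta_j=s_je_j^\top\hat V$ for every $j$. By (4), $s=0$. Thus $P$ is a bad corner. □

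**Proof of Corollary 4.** Fix $\hat r$ and the set $\mathcal T$ of Theorem 3. The rewards with zero gap on $\mathcal T$ form a polyhedral cone. By the theorem, they have zero gap on all of $\mathcal I$. The gap is $2H$-Lipschitz in $r$ for the sup norm. By (E2), there is a finite $\lambda\geq0$ such that
$$\mathrm{gap}(P;\hat r,r)\le\lambda\max_{P'\in\mathcal T}\mathrm{gap}(P';\hat r,r)\qquad\forall P\in\mathcal I,\ r\in\mathbb R^D.$$
Let $\Lambda(\hat r)<\infty$ be the infimum of the values $\lambda\geq0$ for which some $N$-tuple of configurations has this property.

By (E3), $\Lambda$ is semialgebraic and satisfies an identity $\sum_{i=0}^kc_i(\hat r)\Lambda(\hat r)^i=0$, with polynomials $c_i$ and $c_k\not\equiv0$. Necessarily $k\geq1$. Cauchy's bound on roots gives
$$|c_k|\,\Lambda\le|c_k|+\max_{i<k}|c_i|.$$
Hence $|c_k|(1+\Lambda)$ is at most a constant $C$ on $[-1,2]^D$. Take $p=c_k/C$, and let $\mathcal T(\hat r)$ be a tuple that works with $\lambda=1+\Lambda(\hat r)$. □

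**Proof of Theorem 5.** We may assume that $T$ is large. We may also assume that $r$ is generic for $\mathcal N_\gamma$, since this excludes only finitely many hyperplanes. By (1), if $(P,\pi)$ has margin $\gamma$ for $\xi$ and $d^{P,\pi'}\ne d^{P,\pi}$, then
$$\xi^\top(d^{P,\pi}-d^{P,\pi'})\ge\mu\gamma.\tag{9}$$

**(Part 1)** *The cost of Check.* Until Check stops, the agent's current policy reaches a pair not yet observed in the call. Such a pair is seen with probability at least $\mu$. A call therefore lasts at most $D/\mu$ episodes in expectation. All observed pairs are greedy, so $\pi'\in\mathrm{BR}(P,r)$. Every vector $u$ examined by Check thus satisfies
$$u^\top r\le0\le u^\top\hat r.\tag{10}$$

**(Part 2)** *The number of cuts.* Since $\|u\|_1\le2H$, the body $\mathcal K$ always contains the cube of radius $\delta/(2H)$ around $r$.

Consider a cut along $u$, and let $\omega=\max_{y\in\mathcal E}u^\top y$. The width of $\mathcal K$ along $u$ is at most $2D\omega$, so $\omega\ge4\delta$. The points $\hat r+y$ with $y\in\mathcal E/2$ and $u^\top y>\omega/4$ lie in $\mathcal K$, and by (10) the cut removes them. Their volume is a fixed fraction of $\mathrm{vol}(\mathcal E)\ge D^{-D}\mathrm{vol}(\mathcal K)$. Hence there are $O(\log(1/\delta))=O(\log T)$ cuts.

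**(Part 3)** *Every deviation causes a cut.* Suppose that the agent deviates from $(P,\pi)\in\mathcal C$. By genericity, all best responses to $P$ have the same occupancy. So Check finds $\pi'$ with $u=d^{P,\pi}-d^{P,\pi'}\ne0$. By (9), some $\xi\in\mathcal K$ has $u^\top\xi\ge\mu\gamma$, whereas $u^\top r\le0$. The width along $u$ is at least $\mu\gamma\ge8D\delta$, and a cut is made.

It follows that Exploit is called $O(\log T)$ times, and that Check uses $O(\log T)$ episodes in expectation.

**(Part 4)** *The comparator lies in $\mathcal C$.* By (E4), $|p(r)|\ge T^{-m}$ except with probability $O(1/T)$. The exceptional event contributes $O(1)$ to the regret, so we assume this inequality.

All norms on polynomials of degree at most $m$ are equivalent. After an affine change of variables, this shows that the maximum of $|p|$ on $c+D\mathcal E$ is at most a constant times its maximum on $c+\mathcal E/2$. The constant depends only on $D$ and $m$. Since $r\in\mathcal K$, we get $|p(\hat r)|=\Omega(T^{-m})$.

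Suppose that Line 3 makes no cut. By (10), every examined $u$ satisfies
$$-u^\top r\le u^\top(\hat r-r)<8D\delta.$$
So the gap is below $8D\delta$ on $\mathcal T(\hat r)$. By Corollary 4, on all of $\mathcal I$ it is $O(T^m\delta)=O(T^{-2})$, which is less than $\mu\gamma$.

If $\mathrm{OPT}_\gamma(r)=H$, no episode has loss above $\mathrm{OPT}_\gamma(r)$. Otherwise, let $(P^\star,\pi^\star)$ attain $\mathrm{OPT}_\gamma(r)$. By (9) and the bound on the gap, every policy in $\mathrm{BR}(P^\star,\hat r)$ has the same occupancy as $\pi^\star$. Hence $\pi^\star\in\mathrm{BR}(P^\star,\hat r)$. Since $r\in\mathcal K$, we conclude that $(P^\star,\pi^\star)\in\mathcal C$.

Apply Lemma 2 conditionally on $r$, with this comparator and with $K$ and $\log M$ both $O(\log T)$. Together with Lemma 1, it gives $R_T=O(\log T+\beta+\gamma T)$. □

**Proof of Proposition 6.** Let $H=2$, $|X_1|=W$ and $A=\{a,b\}$. The row of $(x_0,b)$ is uniform. Each entry in the row of $(x_0,a)$ may differ from $1/W$ by at most $1/(2W)$. The only nonzero loss is $\ell(x_0,a)=1$.

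Let $w(y)=\max\{r(y,a),r(y,b)\}$ for $y\in X_1$. These values are i.i.d. and independent of the actions attaining them, which we reveal to the configurator. Put $u=P(\cdot|x_0,b)-P(\cdot|x_0,a)$ and $c_0=r(x_0,a)-r(x_0,b)$. Action $b$ is greedy at $x_0$ exactly when $u^\top w\ge c_0$. Condition on $c_0\in[1/40,1/20]$, which has constant probability.

Pairing the states gives
$$\max_P u^\top w\ge\frac1{2W}\sum_{i\le W/2}|w_{2i}-w_{2i-1}|.$$
The right side tends to $1/15$ in probability. For large $W$, therefore, $\mathrm{OPT}(r)=0$ with probability at least $3/4$.

For a fixed $u$, Hoeffding's inequality gives $\mathbb P[u^\top w\ge1/40]\le e^{-W/200}$. The configurations played against an agent that always chooses $a$ at $x_0$ are independent of $w$. With probability at least $3/4$, none of the first $\lfloor e^{W/200}/4\rfloor$ makes $b$ greedy.

Both events hold with probability at least $1/2$, and each of these episodes then has regret one. No episode has negative regret. □

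### General Settings

The key step is to show that the tests of Algorithm 2 certify $f$ at all visible states.

**Lemma 9.** *If Line 3 of Algorithm 2 ends without a deviation, then for every $P\in\mathcal N_\gamma$ and every nonterminal state $x$ visible for $P$,*
$$V^*_{P,r}(x)-Q^*_{P,r}(x,f(P)(x))<\gamma.$$

*Proof.* We omit $r$ from the notation. Let $e_h$ be the largest value of the left side over all $P$ and all visible $x\in X_h$, or zero if there are none. Put $E_h=\sum_{k>h}e_k$. We use the fact that $Q^*_P(x,b)-Q^\sigma_P(x,b)$ is the expected sum of $V^*_P(y)-Q^*_P(y,\sigma(y))$ over the states $y$ visited by $\sigma$ after $(x,b)$.

Fix $P$, a visible state $x\in X_h$ and an action $b$. Let $a=f(P)(x)$. Let $\sigma$ agree with $f(P)$ at states visible for $P$ and be greedy for $(P,r)$ elsewhere. Then $Q^*_P(x,b)\le Q^\sigma_P(x,b)+E_h$ and $Q^*_P(x,a)\ge Q^\sigma_P(x,a)$. Since $P\in\mathcal G(\sigma,x)$, inequality (2) provides a tested configuration $P'\in\mathcal T(\sigma,x,b)$ with
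$$Q^*_P(x,b)-Q^*_P(x,a)\le\alpha^\sigma_{P'}(x,b)+\kappa+E_h.$$

Under $P'$, the agent was seen to play $f(P')(x)=\sigma(x)=a$ at $x$. Hence $Q^\sigma_{P'}(x,b)\le Q^*_{P'}(x,a)$, and
$$\alpha^\sigma_{P'}(x,b)\le Q^*_{P'}(x,a)-Q^\sigma_{P'}(x,a).$$

Starting from $x$ under $P'$, the policies $\sigma$ and $f(P')$ agree until they meet a state that is not visible for $P'$. Under $f(P')$, such a state $y$ in a later layer is visited from $x$ with probability at most
$$d^{P',f(P')}(y)\,/\,d^{P',f(P')}(x)\le\kappa.$$
So $\sigma$ meets an invisible state with probability at most $|X|\kappa$. Visible states contribute at most $E_h$ to $Q^*_{P'}(x,a)-Q^\sigma_{P'}(x,a)$, and invisible states contribute at most $H^2|X|\kappa$.

Combining these bounds gives $e_h\le2E_h+L\kappa$. Backward induction yields $e_h\le3^{H-1-h}L\kappa<\gamma$. □

**Proof of Theorem 7.** Almost surely $r$ is generic, so its response map always remains in $\mathcal F$.

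**(Part 1)** *The number of deviations.* A response map is determined by the signs of at most $|\mathcal N_\gamma||\Pi|D$ linear forms on $\mathbb R^D$. Initially, therefore, $|\mathcal F|\le(|\mathcal N_\gamma||\Pi|D+1)^D$. An action other than $f(P)(x)$ is prescribed by at most half of $\mathcal F$. So each deviation halves $\mathcal F$, and Line 2 is executed $O(\log T)$ times.

**(Part 2)** *The size of the test sets.* For $x\in X_h$ we can write
$$\alpha^\sigma_{P,\xi}(x,b)=\xi(x,b)-\xi(x,\sigma(x))+\sum_yu_P(y)\,\xi(y,\sigma(y)).$$
Here $y$ ranges over later inner layers, and $u_P(y)$ is the probability that $\sigma$ visits $y$ after $(x,b)$ minus the same probability after $(x,\sigma(x))$. The vector $u_P$ is bounded and sums to zero on each layer. It therefore lies in a space of dimension
$$m_h=\sum_{k=h+1}^{H-1}(|X_k|-1)\le n-1.$$

If $m_h=0$, one configuration suffices for (2). Otherwise, apply (E5) to the convex hull of $\{u_P:P\in\mathcal G(\sigma,x)\}$, with accuracy a small constant times $\kappa$. Project each vertex onto the hull. By Carathéodory's theorem, each projection is a convex combination of $m_h+1$ points $u_P$. The corresponding configurations satisfy (2), so
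$$|\mathcal T(\sigma,x,b)|=O\big(1+\kappa^{-(m_h-1)/2}\big).$$

**(Part 3)** *The duration of Line 3.* An episode under $P$ visits $x$ or shows a deviation with probability at least $d^{P,f(P)}(x)$.

With fixed support, each test thus lasts at most $1/\mu$ episodes in expectation.

In general it lasts at most $\kappa^{-h}$. If all inner layers have at least four states, then $m_h\le n-1-3h$ and $n\ge4$. Hence
$$h+\frac{m_h-1}2\le\frac{n-2}2\qquad\text{and}\qquad h\le\frac{n-1}3\le\frac{n-2}2.$$

Under either assumption, one execution of Line 3 takes $O(\gamma^{-(n-2)/2})$ episodes in expectation.

**(Part 4)** *The regret.* As before, we may assume that some $(P^\star,\pi^\star)$ attains $\mathrm{OPT}_\gamma(r)$. Under $P^\star$, every action other than $\pi^\star(x)$ is suboptimal by at least $\gamma$. By Lemma 9, whenever Exploit is called, $f(P^\star)$ agrees with $\pi^\star$ at all visible states.

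The state $x_0$ is visible, so $f(P^\star)$ meets an invisible state with probability at most $|X|\kappa$. In each episode, the expected losses of $(P^\star,f(P^\star))$ and $(P^\star,\pi^\star)$ thus differ by at most $H|X|\kappa\le\gamma$. Use the former as the comparator in Lemma 2. With Lemma 1, we obtain
$$R_T=O\big(\gamma^{-(n-2)/2}\log T+\gamma T+\beta\big)=O\big(T^{1-2/n}\log T+\beta\big).$$
Finally, $\beta=O(1)$ for deterministic losses and $\beta=O(\sqrt T\log T)$ otherwise. □

**Proof of Theorem 8.**

**(Part 1)** *Rewards and losses.* Fix two actions $a,b$ and a state $y_1\in X_1$. Let $\pi_a$ always play $a$. Let $\pi_b$ play $b$ at $x_0$ and $a$ afterward.

Set $\ell(x_0,a')=1$ for $a'\neq b$, set $\ell(y_1,\cdot)=1/2$, and let all other losses be zero. Write $q(P)=P(y_1|x_0,a)$. Then $\pi_a$ has loss $1+q(P)/2$, while $\pi_b$ has loss at most $1/2$. The regret of each episode is nonnegative for every $r$, so we may discard any set of rewards.

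Let $\mathcal R$ be the box in which $r(x_0,b)$ and all $r(x,a)$ lie in $(1-\frac1{4H},1)$, and all other entries lie in $(0,\frac12)$. On $\mathcal R$, backward induction shows that optimal values within a layer differ by less than $1/4$. It also shows that only $a$ is greedy outside $x_0$, and that only $a$ or $b$ can be greedy at $x_0$.

Let $Z$ be the space of vectors on inner states that sum to zero on each layer, so that $\dim Z=n-1$. Let $u(P)\in Z$ be the state occupancy of $\pi_b$ minus that of $\pi_a$. Let $w$ be the orthogonal projection of $r(\cdot,a)$ onto $Z$, and let $c_0=r(x_0,a)-r(x_0,b)$. The value of $\pi_b$ exceeds that of $\pi_a$ by $u(P)^\top w-c_0$.

The linear map $r\mapsto(w,c_0)$ is onto and sends the center of $\mathcal R$ to the origin. So the law of $(w,c_0)$, restricted to $\mathcal R$, has a density bounded below near the origin. Given a unit vector $e\in Z$, keep the rewards with $e^\top w>0$ and write
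$$(w,c_0)=\lambda\,(e+\theta,\ s),\qquad\lambda>0,\quad\theta\in e^\perp\cong\mathbb R^{n-2}.$$
Integrating over small $\lambda$ shows that $(\theta,s)$ has a density bounded below on every bounded set. The agent plays $b$ at $x_0$ if $u(P)^\top(e+\theta)>s$, and plays $a$ if the reverse strict inequality holds. Define
$$\psi(\theta):=\max_{P\in\mathcal I}u(P)^\top(e+\theta).$$
We will construct $\mathcal I$ and $e$ with two properties.

- **(A)** $\psi$ is strongly convex near $\theta=0$.
- **(B)** Every maximizer of $u(P)^\top e$ has $q(P)>\min_{\mathcal I}q$.

**(Part 2)** *The two properties imply the bound.* For $\eta>0$, call $P$ *costly* if $q(P)\ge\min_{\mathcal I}q+\eta$. By (B) and compactness, we can fix $\eta$ so small that $P$ is costly whenever
$$u(P)^\top(e+\theta)\ge\psi(\theta)-\eta\quad\text{for some }\|\theta\|\le\eta.$$
We also take $\eta$ small enough for (A) to hold on this ball.

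Run the algorithm against an agent that always plays $\pi_a$, and call this the *null run*. Its law does not depend on $r$. Let $M$ be its expected number of costly episodes.

With constant probability, $s>\psi(\theta)$. Then $b$ is never greedy at $x_0$, the real run is the null run, and every costly episode has regret at least $\eta/2$. Therefore
$$R_T\ge c_1M.\tag{11}$$

Next, for $\gamma\le\eta$, consider the set
$$U_\gamma=\{(\theta,s):\|\theta\|\le\eta,\ \psi(\theta)-\gamma\le s<\psi(\theta)\}.$$
It has volume $c_2\gamma$, and $\mathrm{OPT}(r)\le1/2$ on it. Say that $P$ *detects* $(\theta,s)$ if $u(P)^\top(e+\theta)\ge s$. Only costly configurations detect points of $U_\gamma$.

For fixed $P$, the function $\psi(\theta)-u(P)^\top(e+\theta)$ is nonnegative and strongly convex, with a modulus independent of $P$. Evaluating it at midpoints shows that its $\gamma$-sublevel set in the ball has diameter $O(\sqrt\gamma)$. So $P$ detects a part of $U_\gamma$ of volume at most
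$$C\gamma\cdot\gamma^{(n-2)/2}=C\gamma^{n/2}.$$

The part of $U_\gamma$ that the null run never detects has expected volume at least $c_2\gamma-C\gamma^{n/2}M$. For those rewards, the real run coincides with the null run and has regret at least $T/2$. Hence
$$R_T\ge c_3T\,(c_2\gamma-C\gamma^{n/2}M).\tag{12}$$
For $\gamma=T^{-2/n}$, the right side equals $c_3(c_2T^{1-2/n}-CM)$. Together with (11), this gives $R_T=\Omega(T^{1-2/n})$.

**(Part 3)** *Instance (i).* Fix $y_h\in X_h$ for each inner layer, and let $y_0=x_0$. For $1\le h\le H-1$, the row of $(y_{h-1},a)$ is the uniform distribution plus a zero-sum vector $z_h$. All other rows are uniform. The layers of $u=u(P)$ satisfy
$$u_1=-z_1,\qquad u_{h+1}=u_h(y_h)\,z_{h+1}.$$

Choose a small $z^0$ with $z^0_h(y_h)\ne0$ for all $h$, and let $u^0$ be its image. Near $u^0$, the map $z\mapsto u$ has the smooth inverse $z_1=-u_1$, $z_{h+1}=u_{h+1}/u_h(y_h)$. Let $\mathcal I$ consist of the configurations corresponding to the ball $\|u-u^0\|_2\le\rho$. For small $\rho$, this set has full support and is convex by (E6). When $H=2$, only one row varies, so it is a product set.

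Let $e$ be the normalized projection of $-\mathbf 1_{y_1}$ onto $Z$. Then
$$\psi(\theta)=(u^0)^\top(e+\theta)+\rho\sqrt{1+\|\theta\|^2},$$
which gives (A). Moreover, $q(P)=1/|X_1|-u_1(y_1)$ is a strictly increasing affine function of $u^\top e$, which gives (B).

**(Part 4)** *Instance (ii).* Let $k=H-1$, $X_h=\{y_h,y_h'\}$ and $y_0=x_0$. Under $\overline P$, the pair $(y_{h-1},a)$ leads to $y_h$ or $y'_h$ with equal probability. Every other pair in layer $h-1$ leads to $y_h'$. Let $\mathcal I$ be the shared-budget set with $\epsilon=1/2$ on this support. In the coordinates $p_h=P(y_h|y_{h-1},a)$, it is given by
$$\sum_{h=1}^k|p_h-\tfrac12|\le\tfrac14 .$$
In the orthonormal basis $(\mathbf 1_{y'_h}-\mathbf 1_{y_h})/\sqrt2$ of $Z$,
$$u(P)=\sqrt2\,(p_1,\ p_1p_2,\ \dots,\ p_1\cdots p_k).$$

Let $e$ be the last basis vector. By the AM–GM inequality, $u^\top e$ has the unique maximizer $p_h=\frac12+\frac1{4k}$. Since $q=p_1$ has minimum $1/4$, property (B) holds.

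This maximizer lies in the relative interior of the facet $\sum_hp_h=\frac k2+\frac14$. Parametrize the facet by $p_1,\dots,p_{k-1}$. The Hessian $\Sigma$ of $u^\top e$ at the maximizer is negative definite, because it is a positive multiple of the Hessian of $\sum_h\log p_h$ on the facet.

For small $\theta$, all maximizers of $u^\top(e+\theta)$ are near this point. They lie on the facet, because the partial derivatives in $p_1,\dots,p_k$ are positive there. By the implicit function theorem, the maximizer is unique and smooth in $\theta$, and
$$\nabla^2\psi(0)=G\,(-\Sigma)^{-1}G^\top.$$
Here $G$ is the Jacobian of the first $k-1$ coordinates of $u$ with respect to $p_1,\dots,p_{k-1}$. It is triangular with positive diagonal. Thus $\nabla^2\psi(0)$ is positive definite, which gives (A). □

**Remark 1.** *Smoothing cannot be dropped. In Part 2 we always have $M\le T$. For fixed $T$ and small enough $\gamma$, the null run therefore misses at least half of $U_\gamma$. So every algorithm has expected regret at least $T/4$ for some fixed reward.*
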